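# A Sharp Haar Condition for Generic Multiplier Rules in Finite-Dimensional Minimax Problems

Claude

*Autonomous unpublished manuscript*

The multiplier rule of Luu and Oettli refers to a convex subcone of the contingent cone. We determine which linear families of additive perturbations remove this restriction. Consider minimax problems in $n$ variables with an arbitrary feasible set, a compact metric index set $Q$, and convex upper approximations that are uniform and upper semicontinuous in the index. Let $L$ be a finite-dimensional space of continuous functions on $Q$ containing the constants. One multiplier serves the whole contingent cone, for every such problem and almost every perturbation from $L$, if and only if $L$ interpolates at any $n$ points. For nonconvex approximations the exact number is $n+1$. Lower bounds for the number of perturbation parameters follow.

Key words: *contingent cone, multiplier rule, Haar condition, generic property, nonsmooth minimax problem.*

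AMS subject classification: Primary: 49 K 35; Secondary: 90 C 34, 90 C 31, 41 A 52

## 1. Introduction

Let $Q$ be a compact metric space, let $f_\alpha$ $(\alpha\in Q)$ be extended-real-valued functions on $\mathbb R^n$, and let $C\subset\mathbb R^n$. To each *shift* $u$ in the space $\mathcal C(Q)$ of continuous functions we associate the problem

$$(P_u)\qquad \text{minimize }\ \sup_{\alpha\in Q}\,\big(f_\alpha(x)+u(\alpha)\big)\quad\text{subject to } x\in C .$$

Luu and Oettli [10] proved a primal necessary condition on the whole contingent cone $K_C(x_0)$. Their multiplier rule [10, Theorem 3.1] holds on each closed convex subcone $M$, and the multiplier may change with $M$. For complementarity constraints, the existence of one multiplier for all directions is known as strong stationarity, and it can fail at a minimizer (see [14]).

Such failures often disappear under a generic perturbation. This has been studied for smooth programs with finitely many constraints [16], complementarity constraints [15], smooth semi-infinite programs [9] and semialgebraic problems [6]. These works use the smooth or semialgebraic structure of the data, and they perturb each constraint separately or vary the data in a function space. The recent treatment of minimax problems in [5] keeps the abstract constraint set convex. It is also classical that derivatives of the optimal value produce multipliers (see [3], [12]). Together with Rademacher's theorem, this settles our question when $Q$ is finite and all shifts are allowed. If $Q$ is infinite, finitely many parameters cannot move the functions independently.

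Our aim is to find out how small the family of shifts can be. Let $L\subset\mathcal C(Q)$ be a finite-dimensional subspace containing the constants. Call $L$ *$k$-interpolating* if its members take arbitrary values at any $k$ or fewer distinct points. For $k=\dim L$ this is the condition of Haar [8]. Under the uniformity and semicontinuity hypotheses of [10], we ask that for every problem in $\mathbb R^n$ and almost every $u\in L$, each local minimizer have one multiplier valid on all of $K_C(x_0)$. We prove the following.

- For convex approximations, in particular for derivatives, this holds if and only if $L$ is $n$-interpolating.
- For arbitrary approximations, or those only convex along rays as in [10, Section 2], it holds if and only if $L$ is $(n+1)$-interpolating.

Thus, for $Q=[0,1]$, $n\ge2$ and convex approximations, a random polynomial of degree $n-1$ suffices however irregular $C$ is, and degree $n-2$ does not. When $Q$ is a square and $n$ is a power of two, the least dimension of $L$ is $2n-1$. We know of no earlier characterization of this kind.

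Section 2 proves that the interpolation conditions are sufficient. Section 3 contains the examples showing that they are necessary, and the resulting lower bounds. Section 4 gives the exact conditions for programs with infinitely many constraints.

## 2. A General Multiplier Rule

Throughout, $L$ is as above, $N:=\dim L$, and $e(\alpha)\in L^*$ is evaluation at $\alpha$. So $L$ is $k$-interpolating exactly when the evaluations at any $k$ or fewer distinct points are linearly independent. Null sets are Lebesgue null sets. Neither $C$ nor the $f_\alpha$ need be measurable. The contingent cone to a set $S$ at $z\in S$ is

$$K_S(z):=\{d\mid \exists\, d_k\to d,\ \exists\, t_k\downarrow0 \text{ with } z+t_kd_k\in S\}.$$

An *approximation* at $x_0\in C$ is a family of real functions $\varphi_\alpha$ on $K_C(x_0)$, with $\varphi_\alpha(0)=0$, which satisfies the following

**Assumption 2.1:** *(i) The mappings $\alpha\mapsto f_\alpha(x_0)$ and $\alpha\mapsto\varphi_\alpha(d)$, $d\in K_C(x_0)$, are real-valued and upper semicontinuous (u.s.c.).*

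*(ii) Whenever $d_k\to d$, $t_k\downarrow0$ and $x_0+t_kd_k\in C$,*

$$\limsup_{k\to\infty}\ \sup_{\alpha\in Q}\Big[\frac{f_\alpha(x_0+t_kd_k)-f_\alpha(x_0)}{t_k}-\varphi_\alpha(d)\Big]\le0 .$$

These requirements follow from the hypotheses of [10, Theorem 2.2], and they are unaffected by shifts. The approximation is *convex* if each $\varphi_\alpha$ is the restriction of a convex, possibly extended-valued, function on $\mathbb R^n$.

Put $F(x,u):=\sup_\alpha(f_\alpha(x)+u(\alpha))$. Given $x_0$ and $u$, let $Q_0$ be the set of indices attaining $F(x_0,u)$. By (i) it is nonempty and compact. A *common multiplier* consists of finitely many $\alpha_i\in Q_0$ and $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ such that

$$\sum_i\lambda_i\varphi_{\alpha_i}(d)\ge0\quad(\forall d\in K_C(x_0)).\tag{2.1}$$

**Theorem 2.2:** *Given $C$, $(f_\alpha)$ and $L$, there is a null set $E\subset L$ such that the following holds for every $u\in L\setminus E$ and every local minimizer $x_0$ of $(P_u)$.*

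*(a) If $L$ is $n$-interpolating, every convex approximation at $x_0$ has a common multiplier.*

*(b) If $L$ is $(n+1)$-interpolating, every approximation at $x_0$ has a common multiplier.*

We prepare the proof with four lemmas. A *rational ball* is an open ball with rational centre and radius. For a rational ball $B\subset\mathbb R^n$ define

$$V_B(u):=\inf_{x\in C\cap B}F(x,u)\quad(u\in L).$$

If $V_B$ is finite at one point, it is finite and Lipschitz on $L$. Only such balls will be considered. A local minimizer $x_0$ of $(P_u)$ that has an approximation satisfies, for one of these balls,

$$x_0\in C\cap B,\qquad F(x_0,u)=V_B(u).\tag{2.2}$$

For nonempty $U\subset Q$ put

$$S(B,U):=\{(x,w)\in C\times L\mid \sup_{\alpha\in U}(f_\alpha(x)+w(\alpha))\ge V_B(w)\}.$$

**Lemma 2.3:** *Let (2.2) hold, let $(\varphi_\alpha)$ be an approximation at $x_0$, and let $m:=V_B'(u)$ exist. Then*

$$\max_{\alpha\in Q_0}\big(\varphi_\alpha(d)+v(\alpha)\big)\ge m(v)\quad(\forall d\in K_C(x_0),\ v\in L).\tag{2.3}$$

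*If $U$ meets $Q_0$ and $(d,v)\in K_{S(B,U)}(x_0,u)$, then $d\in K_C(x_0)$ and*

$$\sup_{\alpha\in U}\big(\varphi_\alpha(d)+v(\alpha)\big)\ge m(v).\tag{2.4}$$

**Proof:** Let $x_k=x_0+t_kd_k\in C$ and $u_k=u+t_kv_k$, where $t_k\downarrow0$, $d_k\to d$, $v_k\to v$. Then $d\in K_C(x_0)$. Set

$$\sigma(\alpha):=f_\alpha(x_0)+u(\alpha)-V_B(u)\le0,\qquad \psi(\alpha):=\varphi_\alpha(d)+v(\alpha)-m(v).$$

By Assumption 2.1 there are $\varepsilon_k\to0$ such that for large $k$,

$$f_\alpha(x_k)+u_k(\alpha)-V_B(u_k)\le \sigma(\alpha)+t_k(\psi(\alpha)+\varepsilon_k)\quad(\forall\alpha\in Q).\tag{2.5}$$

If $(x_k,u_k)\in S(B,U)$, the supremum of the left side over $U$ is nonnegative. This gives (2.4).

For (2.3) we argue as in [10, Theorem 2.2]. Since $x_k\in B$ for large $k$, the supremum of the left side of (2.5) over $Q$ is nonnegative. Suppose that $\psi<-\delta<0$ on $Q_0$. On the open set $\{\psi<-\delta\}$ the right side is eventually at most $-t_k\delta/2$. On its compact complement, $\sigma$ has a negative upper bound and $\psi$ is bounded above. So the supremum of the right side is eventually negative, a contradiction. □

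The next lemma is a one-sided form of the classical cone argument (cf. [13, Chapter IX]). For $S\subset\mathbb R^q$, let $S^{(j)}$ be the set of $z\in S$ for which some $j$-dimensional subspace $W$ satisfies

$$W\cap K_S(z)\cap(-K_S(z))=\{0\}.\tag{2.6}$$

**Lemma 2.4:** *The set $S^{(j)}$ is covered by countably many Lipschitz images of $\mathbb R^{q-j}$.*

**Proof:** Let $z\in S^{(j)}$. By compactness, the unit vectors of $K_S(z)$ lie in a finite union $O$ of rational balls such that $\overline O\cap(-\overline O)$ misses $W$. There is then an integer $p$ such that $(z'-z)/|z'-z|\in O$ for all $z'\in S$ with $0<|z'-z|<1/p$.

Divide $S^{(j)}$ into countably many pieces, each with fixed $O$ and $p$ and with diameter less than $1/p$. For each piece fix one $j$-dimensional subspace $W$ missing $\overline O\cap(-\overline O)$. The normalized differences of points of the piece lie in this compact set, so they stay at a positive distance from $W$. Hence the orthogonal projection of the piece into $W^\perp$ has a Lipschitz inverse. Extend this inverse to a Lipschitz mapping on $W^\perp$. □

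The following density argument is of the type used for directional derivatives in [11].

**Lemma 2.5:** *Let $G:\mathbb R^N\to\mathbb R^q$ be Lipschitz and $S\subset\mathbb R^q$. For all $a\in G^{-1}(S)$ outside a null set, $G'(a)$ exists and*

$$K_S(G(a))+G'(a)\mathbb R^N\subset K_S(G(a)).$$

**Proof:** For a rational ball $D$ and an integer $p\ge1$, the set

$$A_{D,p}:=\{a\mid (G(a)+tD)\cap S=\emptyset\ \text{ for } 0<t<1/p\}$$

is closed. Almost every $a$ is a point of differentiability of $G$ and a density point of each $A_{D,p}$ containing it. Take such a point with $G(a)\in S$.

Suppose that $d\in K_S(G(a))$ but $d+G'(a)b\notin K_S(G(a))$. Then $a\in A_{D,p}$ for some $p$ and some $D$ containing $d+G'(a)b$. Choose $t_k\downarrow0$ and $d_k\to d$ with $G(a)+t_kd_k\in S$. By density there are $a_k\in A_{D,p}$ with $a_k=a-t_kb+o(t_k)$. For large $k$,

$$G(a)+t_kd_k=G(a_k)+t_k\big(d+G'(a)b+o(1)\big)\in G(a_k)+t_kD .$$

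This contradicts $a_k\in A_{D,p}$. □

The last lemma is a known consequence of Helly's theorem (cf. [2]).

**Lemma 2.6:** *Let $P\subset\mathbb R^q$ be nonempty and convex, and let $\psi_\alpha:P\to\mathbb R$ $(\alpha\in Q_0)$ be convex. Assume that for each $y\in P$ the mapping $\alpha\mapsto\psi_\alpha(y)$ is u.s.c. and has a nonnegative maximum. Then some finite convex combination of the $\psi_\alpha$ is nonnegative on $P$.*

**Proof:** Let compact convex sets $P_k$ increase to the relative interior of $P$. The compact convex sets $\{y\in P_k\mid\psi_\alpha(y)\le-1/k\}$, $\alpha\in Q_0$, have empty intersection. By Helly's theorem so do $q+1$ of them. Separation gives a convex combination with $\sum_{i=0}^q\lambda_i^k\psi_{\alpha_i^k}\ge-1/k$ on $P_k$.

Along a subsequence, $\lambda_i^k\to\lambda_i$ and $\alpha_i^k\to\alpha_i$. By upper semicontinuity, $\Psi:=\sum_i\lambda_i\psi_{\alpha_i}$ is nonnegative on the relative interior of $P$. For $y\in P$ and a relative interior point $y_0$ we have $0\le\Psi((1-t)y+ty_0)\le(1-t)\Psi(y)+t\Psi(y_0)$. Letting $t\downarrow0$ gives $\Psi(y)\ge0$. □

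The main step needs no interpolation hypothesis.

**Proposition 2.7:** *For almost every $u\in L$, each $V_B$ is differentiable at $u$ and has the following property. Suppose that (2.2) holds and that an approximation at $x_0$ has no common multiplier with*

$$\sum_i\lambda_ie(\alpha_i)=V_B'(u).\tag{2.7}$$

*Then $j:=\dim\operatorname{span}e(Q_0)$ satisfies $j<\operatorname{card}Q_0$ and $j\le n$. If the approximation is convex, then $j\le n-1$.*

**Proof:** We first specify the null set. Fix a countable base of $Q$. Let $S\subset\mathbb R^n\times L$ run through the countably many finite intersections of sets $S(B,U)$ with $U$ in this base. By Lemma 2.4, cover each $S^{(n)}$ by the images of countably many Lipschitz mappings $G=(g,h):\mathbb R^N\to\mathbb R^n\times L$. Remove from $L$:

1) the points where some $V_B$ is not differentiable;

2) the projections to $L$ of the sets $S^{(n+1)}$;

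3) the points $h(a)$ such that $h'(a)$ is singular, or $a$ is exceptional in Lemma 2.5 for $(G,S)$ or for $(g,C)$.

The first set is null by Rademacher's theorem. The second is covered by countably many Lipschitz images of $\mathbb R^{N-1}$. The third is null by the area formula [7, 3.2.3].

Let $u$ be a remaining point, and suppose that the multiplier in question does not exist. Write $m:=V_B'(u)$, $K:=K_C(x_0)$ and $z:=(x_0,u)$. By (2.3) with $d=0$, $m$ belongs to the compact convex set $\operatorname{co}e(Q_0)$. Since $1\in L$, affinely independent evaluations are linearly independent. Using Carathéodory's theorem and adding zero weights, we obtain a convex combination

$$m=\sum_{i=1}^j\lambda_ie(\alpha_i),\qquad\alpha_i\in Q_0,$$

in which the $e(\alpha_i)$ form a basis of $\operatorname{span}e(Q_0)$. By hypothesis there is $\bar d\in K$, necessarily nonzero, with

$$\eta:=-\sum_i\lambda_i\varphi_{\alpha_i}(\bar d)>0 .$$

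*Step 1: $j<\operatorname{card}Q_0$.* Otherwise $Q_0=\{\alpha_1,\dots,\alpha_j\}$. Choose $v\in L$ with $v(\alpha_i)=-\varphi_{\alpha_i}(\bar d)$. Then (2.3) gives $0\ge m(v)=\eta$, which is false.

*Step 2: $j\le n$.* Choose a $j$-dimensional subspace of $L$ on which $v\mapsto(v(\alpha_i))_i$ is bijective, and let $L_1$ be its intersection with $\ker m$. Then $\dim L_1=j-1$, and $|v|:=\max_i|v(\alpha_i)|$ is a norm on $L_1$.

Let $\gamma>0$ be an upper bound for all $\varphi_\alpha(\bar d)$ and, if $-\bar d\in K$, also for all $\varphi_\alpha(-\bar d)$. Take $0<\varepsilon\le1/2$ with $\varepsilon(1+2\gamma)<\eta$. Choose basic neighborhoods $U_i$ of $\alpha_i$ such that

$$\varphi_\beta(\bar d)\le\varphi_{\alpha_i}(\bar d)+\varepsilon,\qquad |v(\beta)-v(\alpha_i)|\le\varepsilon|v|\quad(\forall\beta\in U_i,\ v\in L_1).$$

Then $z\in S:=\bigcap_iS(B,U_i)$. We claim that (2.6) holds for the $j$-dimensional space $W:=\mathbb R\bar d\times L_1$.

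Let $\pm(s\bar d,v)\in K_S(z)$ with $v\in L_1$. After scaling we may assume $s\in\{0,1\}$. Since $m(v)=0$, (2.4) applied to both vectors gives $|v(\alpha_i)|\le s\gamma+\varepsilon|v|$ for all $i$. Hence $|v|\le2s\gamma$. If $s=0$, this means $v=0$. If $s=1$, (2.4) yields

$$0\le\varphi_{\alpha_i}(\bar d)+v(\alpha_i)+\varepsilon(1+2\gamma)\quad(i=1,\dots,j).$$

Multiplying by $\lambda_i$ and adding, we get $0\le-\eta+\varepsilon(1+2\gamma)<0$. This proves the claim.

Thus $z\in S^{(j)}$. If $j\ge n+1$, then $z\in S^{(n+1)}$, which is excluded by 2).

*Step 3: $j\ne n$ for a convex approximation.* Suppose $j=n$. Then $z=G(a)$ for one of the mappings $G=(g,h)$ covering $S^{(n)}$. By 3), $h'(a)$ is invertible and

$$G'(a)\mathbb R^N\subset K_S(z),\qquad K+g'(a)\mathbb R^N\subset K .$$

Put $T:=g'(a)h'(a)^{-1}$. The first inclusion gives $\pm(Tv,v)\in K_S(z)$ for all $v\in L$. By the claim in Step 2, $T$ is injective on $L_1$. The second inclusion now shows that $K$ is invariant under translation by a subspace of dimension $n-1$. So $K$ is the preimage of a cone in a line, and is therefore convex.

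By (2.3), Lemma 2.6 applies on $K\times L$ to the functions $\varphi_\alpha(d)+v(\alpha)-m(v)$. In the resulting inequality, $v=0$ gives (2.1) and $d=0$ gives (2.7). This contradicts the hypothesis. □

**Proof of Theorem 2.2:** Let $E$ be the exceptional set of Proposition 2.7, and choose $B$ with (2.2). If there is no common multiplier, $Q_0$ contains $j+1$ distinct points, and their evaluations are dependent. Here $j+1\le n+1$, and $j+1\le n$ for a convex approximation. This contradicts the respective hypothesis on $L$. □

We record two special cases. As in [10], $M^*$ is the set of linear forms that are nonnegative on $M$.

**Corollary 2.8:** *Let $L$ be $n$-interpolating. For almost every $u\in L$ the following holds at each local minimizer $x_0$ of $(P_u)$ that has an approximation by finite sublinear functions on $\mathbb R^n$. There are finitely many $\alpha_i\in Q_0$ and $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ such that*

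$$0\in\sum_i\lambda_i\,\partial\varphi_{\alpha_i}(0)-M^*$$

*for all closed convex subcones $M$ of $K_C(x_0)$ simultaneously.*

Indeed, by (2.1) the origin minimizes $\sum_i\lambda_i\varphi_{\alpha_i}$ on $M$, and the convex sum rule applies. □

**Corollary 2.9:** *Let $L$ be $n$-interpolating, and let $f_\alpha(x)$ and $f_\alpha'(x)$ be continuous in $(\alpha,x)$. Then for almost every $u\in L$, each local minimizer of $(P_u)$ satisfies*

$$\operatorname{co}\{f'_\alpha(x_0)\mid\alpha\in Q_0\}\cap K_C(x_0)^*\ne\emptyset .$$

Here the derivatives form an approximation, by the mean value theorem. The conclusion is condition (3.7) of [10] with the whole contingent cone in place of $M$.

## 3. Lower Bounds for the Number of Parameters

Our examples rest on one construction. For $y\in\mathbb R^p$, let $\bar y$ be the mean of the coordinates and $\operatorname{osc}y:=\max_i y_i-\min_i y_i$. Put $\mathbf 1:=(1,\dots,1)$. We write $D^+\rho(y;h)$ for the upper Dini derivative of $\rho$ at $y$ in the direction $h$.

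**Lemma 3.1:** *Let $\alpha_1,\dots,\alpha_p\in Q$ be distinct, $p\le n$, and let $\mathcal U\subset\mathcal C(Q)$ be compact. Let $\rho:\mathbb R^p\to\mathbb R$ satisfy*

$$|\rho(y)-\rho(y')|\le\frac1{2p}\operatorname{osc}(y-y').\tag{3.1}$$

*Then there are a closed set $C\subset\mathbb R^n$ and affine functions $f_\alpha$, with coefficients continuous in $\alpha$, such that $(P_u)$ has a unique global minimizer for each $u\in\mathcal U$. At this minimizer the derivatives have no common multiplier whenever $y:=(u(\alpha_i))_i$ satisfies*

$$D^+\rho(y;h)+D^+\rho(y;-h)>0\quad\text{for some }h.\tag{3.2}$$

**Proof:** Choose continuous $\theta_i\ge0$ on $Q$ with $\sum_i\theta_i=1$ and $\theta_i(\alpha_i)=1$. The function

$$\omega(\alpha):=\max_{u\in\mathcal U}\Big|u(\alpha)-\sum_i\theta_i(\alpha)u(\alpha_i)\Big|$$

is continuous and vanishes at each $\alpha_i$. Regard $\mathbb R^p$ as a coordinate subspace of $\mathbb R^n$ and define

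$$f_\alpha(x):=\sum_{i=1}^p\theta_i(\alpha)x_i-\omega(\alpha),\qquad C:=\{x\in\mathbb R^p\mid\bar x+\rho(-x)\ge0\}.$$

For $u\in\mathcal U$ we have $F(x,u)=\max_i(x_i+y_i)$. Put $x_0:=(\bar y-\rho(y))\mathbf 1-y$. By (3.1), $\rho$ is invariant under adding multiples of $\mathbf 1$. Hence for $d\in\mathbb R^p$,

$$x_0+d\in C\iff\bar d\ge\rho(y)-\rho(y-d).\tag{3.3}$$

For such $d$, (3.1) gives $\max_id_i\ge\bar d+\frac1p\operatorname{osc}d\ge\frac1{2p}\operatorname{osc}d$. Consequently

$$F(x_0+d,u)-F(x_0,u)=\max_id_i\ge\frac1{2p}\|d\|_\infty,\tag{3.4}$$

and $x_0$ is the unique global minimizer.

A common multiplier would give $\nu\in\mathbb R^p$ with $\langle\nu,\mathbf 1\rangle=1$ and $\langle\nu,d\rangle\ge0$ on $K_C(x_0)$. By (3.3), the point

$$x_0-th+\big(t\bar h-\rho(y+th)+\rho(y)\big)\mathbf 1$$

lies in $C$ for all $h\in\mathbb R^p$ and $t>0$. Thus $-h+(\bar h-D^+\rho(y;h))\mathbf 1\in K_C(x_0)$, and so $D^+\rho(y;h)\le\bar h-\langle\nu,h\rangle$. Adding these inequalities for $h$ and $-h$ contradicts (3.2). □

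**Theorem 3.2:** *Let $R>0$.*

*(a) Suppose that $L$ is not $n$-interpolating. Then there is a problem in $\mathbb R^n$, with affine $f_\alpha$ and with $C$ a union of two convex polyhedral cones, with the following property. For every $u\in L$ with $\|u\|\le R$, $(P_u)$ has a unique global minimizer, and the derivatives there have no common multiplier.*

*(b) Suppose that $L$ is not $(n+1)$-interpolating. Then the same holds for a problem in which $C$ is a linear subspace, the $f_\alpha$ are piecewise affine, and the approximation consists of their directional derivatives, which are convex along rays.*

*In particular, both interpolation conditions of Theorem 2.2 are necessary.*

**Proof:** (a) There are $p\le n$ distinct points and $c\ne0$ with $\sum_ic_ie(\alpha_i)=0$. Since $1\in L$, we have $\sum_ic_i=0$. Normalize so that $\sum_i|c_i|=1/p$. Then $\rho(y):=|\langle c,y\rangle|$ satisfies (3.1). For every $u\in L$ we have $\langle c,y\rangle=0$, so (3.2) holds with $h=c$. Apply Lemma 3.1 to the closed ball of radius $R$ in $L$. The feasible set is

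$$C=\{x\in\mathbb R^p\mid\bar x+\langle c,x\rangle\ge0\}\cup\{x\in\mathbb R^p\mid\bar x-\langle c,x\rangle\ge0\}.\tag{3.5}$$

The minimizer $x_0=\bar y\mathbf 1-y$ lies on both bounding hyperplanes, so $K_C(x_0)=C$.

(b) Now $2\le p\le n+1$. Construct the problem of (a) in $\mathbb R^p$. For $\xi\in\mathbb R^{p-1}$ put $x:=(\xi,0)$ and

$$\Phi(\xi):=x-\big(\bar x+|\langle c,x\rangle|\big)\mathbf 1 .$$

This is a Lipschitz, positively homogeneous, piecewise linear bijection of $\mathbb R^{p-1}$ onto the boundary of (3.5). Consider the functions $f_\alpha\circ\Phi$ on the feasible set $\mathbb R^{p-1}\subset\mathbb R^n$, extended independently of the other coordinates.

The unique minimizer is $\xi_0:=\Phi^{-1}(x_0)$. Since $\langle c,x_0\rangle=0$, we have $\Phi(\xi_0+\xi)=x_0+\Phi(\xi)$. So the directional derivatives are $\varphi_\alpha=\sum_i\theta_i(\alpha)\Phi_i$, and they satisfy Assumption 2.1. A common multiplier would give a convex combination of the vectors $(\theta_i(\alpha))_i$, $\alpha\in Q_0$, which is nonnegative on the boundary of (3.5). It takes the value $1$ at $\mathbf 1$, so it would be nonnegative on all of (3.5). This contradicts (a). □

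**Remark 3.3:** *The example in (a) survives the addition of one small linear function $\langle a,x\rangle$ to all the $f_\alpha$.*

Indeed, if $\sum_i|a_i|<1/(2p)$, the minimizer is unchanged by (3.4). A linear form that is nonnegative on (3.5) vanishes on $\mathbb R^p$. But every convex combination of the new derivatives is positive at $\mathbf 1$. □

Let $N(Q,n)$ be the least dimension of a space $L$ for which the conclusion of Theorem 2.2 (a) holds for all problems in $\mathbb R^n$. The constants account for one of these dimensions. Theorems 2.2 and 3.2 identify $N(Q,n)$ with the least dimension of an $n$-interpolating space containing the constants. Known results on interpolation therefore become bounds for the multiplier rule.

**Corollary 3.4:** *(a) $N([0,1],n)=n$.*

*(b) $(s+1)\lfloor n/2\rfloor\le N([0,1]^s,n)\le(s+1)n$.*

*(c) $2n-b(n)\le N([0,1]^2,n)\le2n-1$, where $b(n)$ is the number of ones in the binary expansion of $n$.*

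**Proof:** (a) The polynomials of degree less than $n$ are $n$-interpolating, and no space of smaller dimension is.

(b) The lower bound for interpolating spaces is due to [1]. Take $\lfloor n/2\rfloor$ disjoint open cubes $D_i$. The mapping $(\alpha_i,c_i)_i\mapsto\sum_ic_ie(\alpha_i)$ is continuous and injective on $\prod_i(D_i\times(0,\infty))$, so invariance of domain gives the bound.

For the upper bound, start with all polynomials of degree less than $n$, which are $n$-interpolating. On this space the functionals $\sum_{i=1}^nc_ie(\alpha_i)$ with $\sum_ic_i=0$ form a semialgebraic cone of dimension at most $(s+1)n-1$. That many generic polynomials are annihilated by no nonzero member of the cone. Together with the constants they span an $n$-interpolating space.

(c) Cohen and Handel [4] proved that if a continuous mapping $\mathbb R^2\to\mathbb R^N$ sends any $n$ distinct points to linearly independent vectors, then $N\ge2n-b(n)$. Apply this to $e$ on the open square. The real parts of the complex polynomials of degree less than $n$ give the upper bound. □

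The bounds in (b) and (c) concern linear families. The bound of $n-1$ parameters besides the constant extends to nonlinear ones.

**Proposition 3.5:** *Let $Q$ have at least $n\ge2$ points. Let $t\mapsto u_t$ be a $C^1$ mapping of a nonempty open subset of $\mathbb R^k$ into $\mathcal C(Q)$, where $k\le n-2$. Then there is a problem in $\mathbb R^n$, with affine $f_\alpha$ and closed $C$, such that for all $t$ in a nonempty open set the derivatives at the unique global minimizer of $(P_{u_t})$ have no common multiplier.*

**Proof:** Take distinct $\alpha_1,\dots,\alpha_n$ and put $y(t):=(u_t(\alpha_i))_i$. Let $\pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The mapping $t\mapsto\pi y(t)$ has constant rank on some open set. By the rank theorem it sends a small closed ball $D$ into an embedded $C^1$ submanifold $\Sigma\subset\mathbf 1^\perp$ of positive codimension.

The function $\rho(y):=\operatorname{dist}(\pi y,\Sigma)/(2n^{3/2})$ satisfies (3.1) with $p=n$. For $t\in D$, (3.2) holds at $y(t)$ with any nonzero $h\in\mathbf 1^\perp$ normal to $\Sigma$ at $\pi y(t)$. Apply Lemma 3.1 with $\mathcal U:=\{u_t\mid t\in D\}$. □

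**Examples**

1\. *Polynomial data can fail for every shift.* Let $Q=[0,1]$, $n\ge2$, and let $L$ consist of the polynomials of degree at most $n-2$. Identify $x\in\mathbb R^n$ with the polynomial of degree less than $n$ taking the values $x_i$ at $n$ fixed nodes. Put $f_\alpha(x):=x(\alpha)$, and define $C$ by (3.5) for these nodes.

For every $u\in L$ we have $F(x,u)\ge\max_i(x_i+y_i)$. Equality holds at $x_0=\bar y\mathbf 1-y$, because the polynomial $x_0+u$ is constant. So $x_0$ is the unique global minimizer. There is no common multiplier, since $K_C(x_0)^*=\{0\}$ and $f_\alpha(\mathbf 1)=1$ for all $\alpha$.

2\. *Measure cannot be replaced by Baire category.* Let $n\ge2$, let $L$ separate $\alpha_1$ and $\alpha_2$, and let $Z\subset\mathbb R$ be any bounded null set. We use the familiar construction of a Lipschitz function that is not differentiable on $Z$. Starting from a bounded open interval $O_0\supset Z$, choose open sets $Z\subset O_{k+1}\subset O_k$ with

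$$\int_{O_{k+1}}\frac{ds}{\operatorname{dist}(s,\mathbb R\setminus O_k)}\le\frac14 .$$

Let $\chi$ be an indefinite integral of the function equal to $(-1)^k$ on $O_k\setminus O_{k+1}$ and to $0$ elsewhere. If an interval $J$ joins $s\in Z$ to an endpoint of its component in $O_k$, then $O_{k+1}$ occupies at most a quarter of $J$. So the mean slope of $(-1)^k\chi$ on $J$ is at least $1/2$. The measure of $O_k$ tends to zero, whence $D^+\chi(s;\pm1)\ge1/2$.

Apply Lemma 3.1 with $p=2$ and $\rho(y):=\chi(y_1-y_2)/4$. The rule then fails for all $u$ in a given ball of $L$ with $u(\alpha_1)-u(\alpha_2)\in Z$. For suitable $Z$ these shifts form a residual subset of the ball.

## 4. A Program with Infinitely Many Constraints

Let $f$ be a further extended-real-valued function on $\mathbb R^n$, and consider

$$(MP_u)\qquad\text{minimize } f(x)\quad\text{subject to } f_\alpha(x)+u(\alpha)\le0\ \ (\forall\alpha\in Q),\quad x\in C .$$

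Adjoin an isolated point $*$ to $Q$ and put $f_*:=f$. An approximation now means one for this enlarged family, and we write $\varphi:=\varphi_*$. We ask for finitely many $\lambda_i\ge0$ and $\alpha_i\in Q$ with $f_{\alpha_i}(x_0)+u(\alpha_i)=0$ such that

$$\varphi(d)+\sum_i\lambda_i\varphi_{\alpha_i}(d)\ge0\quad(\forall d\in K_C(x_0)).\tag{4.1}$$

In contrast to [10, Theorem 4.5], this condition involves neither a convex subcone nor a closure. The constraint qualification [10, Assumption 4.1 (ii)] will not be imposed.

**Theorem 4.1:** *The following are equivalent.*

*(i) $L$ is $(n-1)$-interpolating.*

*(ii) For every program in $\mathbb R^n$ and almost every $u\in L$, condition (4.1) can be satisfied for each convex approximation at each local minimizer of $(MP_u)$.*

*The equivalence remains true with $n$ in place of $n-1$ in (i) and arbitrary approximations in (ii).*

**Proof:** Assume (i). Apply Proposition 2.7 to the index set $Q\cup\{*\}$ and the space of shifts $L\times\mathbb R$. Denote the value functions by $\widehat V_B$. The set of shifts for which the proposition fails is null and invariant under adding constants. Hence the set $E_1$ of those $w\in L$ for which it fails at $(w,0)$ is null in $L$.

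Define Lipschitz mappings $h_B:L\to L$ by

$$h_B(w):=w-\widehat V_B(w,0),$$

where numbers are regarded as constant functions. By the area formula,

$$E:=\bigcup_Bh_B\big(E_1\cup\{w\mid h_B'(w)\text{ exists and is singular}\}\big)$$

is null.

Let $u\notin E$, and let $x_0$ be a local minimizer of $(MP_u)$ with an approximation. Choose a rational ball $B\ni x_0$ on which $x_0$ is optimal, and put $w:=u+f(x_0)$. Then $x_0$ minimizes $\max\{f(x),F(x,w)\}$ on $C\cap B$, with value $f(x_0)$. Thus $u=h_B(w)$. It follows that $w\notin E_1$ and that $h_B'(w)$ exists and is invertible.

The active indices are $*$ and the members of $A:=\{\alpha\in Q\mid f_\alpha(x_0)+u(\alpha)=0\}$. So $j=1+r$, where $r:=\dim\operatorname{span}e(A)$. Suppose there is no common multiplier satisfying (2.7). Then $A$ contains $r+1=j$ distinct points, and their evaluations are dependent. Here $j\le n$, and $j\le n-1$ in the convex case. This contradicts the respective hypothesis on $L$.

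Hence such a multiplier exists. Let $\lambda_*$ be its weight at $*$. By (2.7), $h_B'(w)$ sends the constant function $1$ to the constant function $\lambda_*$. Therefore $\lambda_*>0$, and division by $\lambda_*$ gives (4.1).

Conversely, suppose the interpolation condition fails. Take the corresponding example of Theorem 3.2 in $\mathbb R^{n-1}$, and consider the program

$$\text{minimize } t\quad\text{subject to } f_\alpha(x)-t+u(\alpha)\le0\ \ (\forall\alpha\in Q),\quad(x,t)\in C\times\mathbb R .$$

At its minimizer, (4.1) reads $\tau+\sum_i\lambda_i(\varphi_{\alpha_i}(d)-\tau)\ge0$ for all $d\in K_C(x_0)$ and $\tau\in\mathbb R$. This forces $\sum_i\lambda_i=1$ and (2.1). By Theorem 3.2 that is impossible for every $u$ in a ball of $L$. □
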